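# A Square Law for Thresholded Horseshoe MCMC: Lower Bounds on the Active Set Needed for Accuracy in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate MCMC algorithm of Johndrow, Orenstein and Bhattacharya for horseshoe regression restricts its expensive linear algebra to the predictors whose prior variance exceeds a threshold $\delta$. We ask how many of the $p$ predictors it must keep to be accurate in total variation. Suppose that the $N\times p$ design has well-spread columns, and that the posterior fit has between $s$ and $N/20$ degrees of freedom and a nondegenerate noise variance. When $s$ and $p/s$ are large, error $\varepsilon$ requires order $\min(p,s^2/\varepsilon^2)$ active predictors, for every initialization and run length. For Gaussian designs with $s$ detectable signals, where $\log^2p\ll s\ll N/\log^4p$ and $s^2\log^{3/2}p\le p$, the sampled law of the coefficients and noise variance is asymptotically singular to the posterior whenever $\delta\gg1/(Ns^2)$. This order is sharp up to logarithms for a bounded number of steps started at the posterior. In the Gaussian setting, one extra matrix–vector product lowers the requirement for the coefficient update to $s^{4/3}+s^2/\sqrt N$ predictors, up to logarithms.

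## 1 Introduction

Sparse regression with many more predictors than observations is routine in genetics, and the cost of posterior computation often decides whether a Bayesian analysis is attempted. Let $W$ be an $N\times p$ design with columns $w_j$, where $p\ge N\ge3$, and let $z\in\mathbb R^N$ be the response. The horseshoe model [5] is

$$
z\mid\beta,\sigma\sim \mathrm N(W\beta,\sigma^2I_N),\qquad \beta_j\mid\sigma,\tau,\lambda\overset{ind}{\sim}\mathrm N(0,\sigma^2\tau^2\lambda_j^2).
$$

Here $\tau,\lambda_1,\dots,\lambda_p$ are standard half-Cauchy and $\sigma^2\sim\mathrm{InvGamma}(\omega/2,\omega/2)$, all independently. We write $\pi$ for the posterior.

Johndrow, Orenstein and Bhattacharya [8] gave a blocked sampler for this model with cost $N^2p$ per step. They also gave an approximation that drops from its matrix computations every column with $\tau^2\lambda_j^2\le\delta$. If $k$ columns survive, a step costs order $Np+Nk\min(k,N)$. For truncated versions of the prior they bounded the stationary bias, in a weighted total variation norm, by a multiple of $\delta^{1/4}$. The constant depends on the data and on a spectral gap. It is therefore unclear whether such accuracy is available at values of $\delta$ that save any work.

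Later theory has mostly concerned geometric ergodicity of exact samplers [2, 3]. Perturbation theory gives upper bounds on the bias of approximate chains [14], including bounds in which squared local errors add [10]. For thresholding itself, Biswas and Mackey [4] estimate Wasserstein errors by simulation under a half-$t$ prior, and Kang and Lee [9] tune the threshold adaptively. Closest to our conclusion, Nishimura and Suchard [12] report that zeroing small scales typically approximates the conditional precision matrix poorly, and use a preconditioned iterative solver instead. We know of no published lower bound relating the accuracy of the thresholded chain to the size of its active set.

We prove that the active set must grow like the square of the model size. A heuristic explains the exponent. If the fit has about $s$ degrees of freedom, the Cauchy tail puts the $j$th largest scale near $s/(j\sqrt N)$. For $j>s$, the data shift the corresponding coefficient by about $s/j$ prior standard deviations. Thresholding omits these shifts for $j>k$, and their squares sum to about $s^2/k$. For independent heavy-tailed variables this is a familiar calculation in $k$-term approximation [7]. Our main task is to establish it under the posterior, where the scales are dependent and $\tau,\sigma$ are unknown.

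Theorem 3.3 does this for well-spread designs and any response whose posterior fit is nondegenerate. It covers every rule that selects the active set from the scales and the data and draws the other coefficients from their prior. Theorem 3.6 treats sparse regression with a Gaussian design and shows that the discrepancy is visible in $(\beta,\sigma)$ alone. Neither result needs a mixing estimate.

Theorem 3.7 gives an upper bound for a chain started at the posterior, which in the Gaussian setting matches the lower bound up to logarithms. Theorem 3.8 shows that a small change to the coefficient update avoids the square law for that update. We do not prove a matching upper bound for the invariant measure.

## 2 Algorithms

Put $\theta_j=\tau\lambda_j$, and call $(\theta,\tau,\sigma)$ the *scales*. In the notation of [8], $\xi=\tau^{-2}$ and $\eta_j=\lambda_j^{-2}$. Define

$$
\Gamma=\operatorname{diag}(\theta_j^2),\qquad M=I_N+W\Gamma W',\qquad Y=\omega+z'M^{-1}z,\qquad \bar L(\theta)=|M|^{-1/2}Y^{-(N+\omega)/2}.
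$$

For a set $S$ of columns let $M_S=I_N+W_S\Gamma_SW_S'$. Define $Y_S$ and $\bar L_S$ by using $M_S$ in place of $M$.

### 2.1 Exact algorithm

One iteration has four steps.

1. Draw $\lambda$ from its full conditional.
2. Propose $\tau_*^2=\tau^2e^Z$, where $Z$ is centered normal with a fixed variance. Accept by the Metropolis rule for the function $\tau\mapsto\bar L(\tau\lambda)\,\tau/(1+\tau^2)$.
3. Draw $\sigma^2$ so that $Y/\sigma^2\sim\chi^2_{N+\omega}$.
4. Draw independent $g\sim\mathrm N(0,\Gamma)$ and $g_0\sim \mathrm N(0,I_N)$, and set

$$
\zeta=z/\sigma-Wg-g_0,\qquad \beta=\sigma(g+\Gamma W'M^{-1}\zeta). \tag{1}
$$

Formula (1) is an exact draw from the full conditional of $\beta$ [1].

### 2.2 Approximate algorithm

The approximate kernel $\mathcal P_\delta$ uses the active set

$$
S=\{j:\min(\tau,\tau_*)^2\lambda_j^2>\delta\}.
$$

It replaces $M$ by $M_S$ in steps 2–4. In the product $\Gamma W'$ of (1), it also sets the rows outside $S$ to zero. At the end of the iteration, $S$ is contained in

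$$
A_\delta=\{j:\theta_j^2>\delta\}.
$$

Let $A$ be any set of columns that is a measurable function of the scales and the data. We say that a law $\nu$ on the state space *uses the prior off $A$* if, under $\nu$ and given the scales, $\beta_{A^c}\sim\mathrm N(0,\sigma^2\Gamma_{A^c})$.

**Lemma 2.1.** *In a step of $\mathcal P_\delta$, condition on $S$ and the new scales. Then $\beta_{S^c}$ has its prior law, and $\beta_S$ given $\beta_{S^c}$ has its exact posterior conditional law. In particular, $\nu_0\mathcal P_\delta$ uses the prior off $A_\delta$ for every $\nu_0$.*

*Proof.* With $J=S^c$, the algorithm returns $\beta_J=\sigma g_J$ and

$$
\beta_S=\sigma\big[g_S+\Gamma_SW_S'M_S^{-1}\{(z-W_J\beta_J)/\sigma-W_Sg_S-g_0\}\big].
$$

This is (1) for the design $W_S$ and the response $z-W_J\beta_J$. Finally, $A_\delta^c\subset J$. ∎

The laws $\nu_0\mathcal P_\delta$ include every iterate after the initial state and every invariant measure. They also include the iterates of a chain with a decreasing schedule of thresholds, if $\delta$ is the last threshold used.

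### 2.3 A corrected coefficient update

Take $S=A_\delta$ and $y_0=0$, and set

$$
y_i=y_{i-1}+M_S^{-1}(\zeta-My_{i-1}),\qquad \beta^{(i)}=\sigma(g+\Gamma W'y_i). \tag{2}
$$

The draw $\beta^{(1)}$ differs from the thresholded draw only in keeping all rows of $\Gamma W'$. This costs one extra product with $W'$. Each further iteration costs $O(Np)$, since $M$ is never formed. The recursion is preconditioned Richardson iteration. For earlier use of iterative solvers in this step, see [12].

## 3 Theoretical results

Total variation distance takes values in $[0,1]$. Positive constants $c,C$ may change from line to line. They depend only on $\omega$, the proposal variance, and the constant $\kappa$ below. Longer proofs are in the appendices. Put

$$
r=M^{-1}z/\sigma,\qquad b=W'r,\qquad x=\Gamma^{1/2}b,\qquad \mathrm{df}=\operatorname{tr}(I_N-M^{-1}),\qquad \Lambda=p\tau\sqrt N .
$$

The quantity $\mathrm{df}$ is the trace of the hat matrix. Under $\pi$, given the scales,

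$$
\Gamma^{-1/2}\beta/\sigma\sim\mathrm N\big(x,\ I_p-\Gamma^{1/2}W'M^{-1}W\Gamma^{1/2}\big). \tag{3}
$$

### 3.1 Lower bounds for an arbitrary response

Let $\Psi(y)=2\Phi(y/2)-1$, where $\Phi$ is the standard normal distribution function. On $[0,\infty)$, $\Psi$ is concave, is comparable to $\min(1,y)$, and tends to one.

**Lemma 3.1.** *Suppose $\nu$ uses the prior off $A$. Then for every $y>0$,*

$$
\|\nu-\pi\|_{\rm TV}\ge\Psi(y)\,\pi(\|x_{A^c}\|\ge y).
$$

*Proof.* Put $J=A^c$ and $E=\{\|x_J\|\ge y\}$. On $E$ define $\Xi=x_J'\Gamma_J^{-1/2}\beta_J/(\sigma\|x_J\|)$. Given the scales, $\Xi$ is standard normal under $\nu$. By (3), under $\pi$ it is normal with mean at least $y$ and variance at most one.

If $\nu(E)\le\pi(E)$, the probability of $E\cap\{\Xi>y/2\}$ under $\pi$ exceeds that under $\nu$ by at least $\pi(E)\Psi(y)$. Otherwise the probability of $E\cap\{\Xi\le y/2\}$ under $\nu$ exceeds that under $\pi$ by at least the same amount. ∎

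**Assumption 3.2.** Every column has $\|w_j\|^2\le2N$. There is $\kappa\in(0,1)$ such that, for every unit vector $v\in\mathbb R^N$, at least $\kappa p$ columns satisfy $\kappa\le|w_j'v|\le1/\kappa$.

For $1\le s\le N/20$, define the event

$$
\mathcal F_s=\{s\le\mathrm{df}\le N/20,\ \ \sigma^2\ge10\omega/N\}.
$$

It says that the fit has at least $s$ effective parameters and is far from interpolating the data.

**Theorem 3.3.** *Let $W$ satisfy Assumption 3.2, let $z$ be arbitrary, and suppose $\nu$ uses the prior off $A$.*

*(i) If $s\le k\le cp$, then*

$$
\|\nu-\pi\|_{\rm TV}\ge\Psi\Big(\frac{cs}{\sqrt k}\Big)\Big\{\pi(\mathcal F_s,\ |A|\le k)-Ce^{-cs}-Ce^{-c(k/s)^2}\Big\}.
$$

*(ii) If $A=A_\delta$ and $s/p\le u\le\min(1,\sqrt{N\delta}/2)$, then*

$$
\|\nu-\pi\|_{\rm TV}\ge\Psi(c\sqrt{su})\Big\{\pi(\mathcal F_s,\ |A_\delta|\le\kappa p/8)-Ce^{-cs}-Ce^{-c/u^2}\Big\}.
$$

Part (i) applies to keeping the $k$ largest scales, and to rules based on leverage or on residual correlations. It places no restriction on how the scales or the active coefficients are generated.

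In part (ii), suppose that $s\ge C$, that $2s/p\le\sqrt{N\delta}\le c$, and that the displayed posterior probability is at least $1/2$. Then

$$
\inf_{\nu_0}\|\nu_0\mathcal P_\delta-\pi\|_{\rm TV}\ \ge\ c\min\{1,\ s^{1/2}(N\delta)^{1/4}\}. \tag{4}
$$

So the exponent $1/4$ from [8] also appears as a lower bound in the range where thresholding removes most columns. We make no claim about the limit $\delta\to0$ with the data fixed, in which nearly all columns are active.

### 3.2 Sparse regression with a Gaussian design

**Assumption 3.4.** The entries of $W$ are independent standard normals, and $z=W\beta^*+v$ with $v\sim\mathrm N(0,I_N)$ independent of $W$. The fixed vector $\beta^*$ has $s$ nonzero entries, with absolute values in $[B\sqrt{\log p/N},\,p]$. As $N\to\infty$,

$$
p\ge C_0N,\qquad \log^2p=o(s),\qquad s\log^4p=o(N).
$$

The constants $B$ and $C_0$ are sufficiently large.

The next proposition verifies the hypotheses of our other results in this setting.

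**Proposition 3.5.** *Under Assumption 3.4, with probability tending to one, Assumption 3.2 holds with $\kappa=1/2$ and $\|W\|^2\le9p$. For $\bar s=Cs\log^{3/2}p$, the posterior probability of*

$$
\mathcal F_{s/10}\cap\{cs\le\Lambda\le\bar s,\quad \tfrac12\le\sigma\le2,\quad \|W(\beta-\beta^*)\|^2\le Cs\log^2p\}
$$

*tends to one in probability. So does that of $\{|A_\delta|\le2\bar s/\sqrt{N\delta}\}$, for any deterministic sequence $\delta\le1/N$.*

The statistic in Lemma 3.1 involves the local scales, which users often discard. The next theorem shows that discarding them does not remove the discrepancy.

**Theorem 3.6.** *Under Assumption 3.4, let $\delta$ be a deterministic sequence with*

$$
\frac{\sqrt{N\delta}}{\max(1/s,\ \bar s/p)}\to\infty .
$$

*Then the total variation distance between the $(\beta,\sigma)$-marginals of $\nu_0\mathcal P_\delta$ and $\pi$ tends to one in probability, uniformly in $\nu_0$.*

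When $s^2\log^{3/2}p\le p$, the condition reads $\delta\gg1/(Ns^2)$. For example, with $p=N^2$ and $s=\lfloor N^{0.9}\rfloor$, the laws are asymptotically singular even at $\delta=N^{-2.7}$.

### 3.3 Perturbation bounds at the posterior

In this subsection $\bar s\in[1,p]$ is arbitrary and $\mathcal T=\{1/p\le\Lambda\le\bar s\}$.

**Theorem 3.7.** *Suppose $\|w_j\|^2\le2N$ for all $j$. For every $z$, every $\delta>0$ and every $n\ge1$,*

$$
\|\pi\mathcal P_\delta^n-\pi\|_{\rm TV}\le Cn\big\{(\bar s\log p)^{1/2}(N\delta)^{1/4}+\pi(\mathcal T^c)\big\}.
$$

Under Assumption 3.4 and for bounded $n$, the first term matches (4) within a factor of order $\log^{5/4}p$. The error then tends to zero if $\delta\ll1/(Ns^2\log^5p)$.

**Theorem 3.8.** *Suppose $\|w_j\|^2\le2N$ for all $j$ and $\|W\|^2\le9p$. Let $\pi^{(i)}$ be the law obtained by drawing the scales from $\pi$ and then drawing $\beta^{(i)}$ from (2). Suppose that*

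$$
\varrho:=C\big(N\delta\log p+\bar s\sqrt{N\delta}/N\big)\le1 .
$$

*Then for every $z$ and every $i\ge1$,*

$$
\|\pi^{(i)}-\pi\|_{\rm TV}\le C(\bar s\log p)^{1/2}(N\delta)^{1/4}\varrho^{\,i-1/2}+\pi(\mathcal T^c)+1/p .
$$

## 4 Analysis of computational cost

Theorem 3.3 concerns $A_\delta$, while the work done depends on the smaller set $S$. The next result connects them.

**Corollary 4.1.** *Suppose Assumption 3.2 holds, $\pi(\mathcal F_s)\ge0.9$, $s\ge C$ and $p\ge Cs$. Let $\nu=\nu_0\mathcal P_\delta$ satisfy $\|\nu-\pi\|_{\rm TV}\le\varepsilon$, where $0<\varepsilon\le0.1$. Then a step of $\mathcal P_\delta$ from $\nu$ has*

$$
|S|\ge c\min(p,\ s^2/\varepsilon^2)
$$

*with probability at least $1/4$.*

*Proof.* Apply Theorem 3.3(i) with $k=c'\min(p,s^2/\varepsilon^2)$. For small $c'$, concavity of $\Psi$ makes the first factor at least $5\varepsilon$. For large $s$ and $p/s$, we have $k\ge s$ and the exponential terms total at most $0.05$. Hence $\pi(\mathcal F_s,|A_\delta|\le k)\le0.25$, and so $\pi(|A_\delta|>k)\ge0.65$.

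Step 1 preserves $\pi$, so after it $|A_\delta|>k$ with probability at least $0.55$. Independently, $\tau_*\ge\tau$ with probability $1/2$. On that event $S$ equals the current $A_\delta$. ∎

The implementation in [8] spends order $N|S|\min(|S|,N)$ operations on the active columns. Under the hypotheses of the corollary, this has two consequences at accuracy $\varepsilon$.

- If $s\ge\varepsilon\sqrt p$, the expected cost per step is of order $N^2p$, the same as for the exact algorithm.
- If $p=o(N^2)$, an expected cost of order $Np$, as in a sweep of coordinate descent for the Lasso, requires $s=O(\varepsilon p^{1/4})$.

Now take Assumption 3.4 and put $k=\bar s/\sqrt{N\delta}$, with $\delta\le1/N$. By Proposition 3.5 the active set has size $O(k)$. The squared leading term in Theorem 3.7 is of order $\bar s^2\log p/k$. In Theorem 3.8 with $i=1$ it is of order

$$
\frac{\bar s^4\log^2p}{k^3}+\frac{\bar s^4\log p}{k^2N}.
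$$

Taking $k=C\bar s\sqrt{\log p}$ gives $\varrho\le1/2$, so that $O(\log p)$ iterations of (2) suffice. The table gives the number of active columns needed for vanishing error in the coefficient update, at posterior scales and ignoring logarithms.

| Coefficient update | Active columns | Status |
|---|---|---|
| Thresholded, as in [8] | $\min(p,s^2)$ | necessary and sufficient |
| (2) with $i=1$ | $s^{4/3}+s^2/\sqrt N$ | sufficient |
| (2) with $i\asymp\log p$ | $s$ | sufficient |

## 5 Discussion

The square law comes from drawing the inactive coefficients from their prior. Each omitted shift is small, so our results are compatible with the close agreement of univariate marginals reported in [8]. They show that, under our assumptions, joint accuracy and a large speedup cannot both be had once $s$ reaches order $\sqrt p$.

Dropping the inactive rows of $\Gamma W'$ saves only $O(Np)$ operations, which the algorithm already spends on $Wg$. Theorem 3.8 supports keeping those rows. That theorem concerns the coefficient update only, and the updates of $\tau$ and $\sigma$ would need their own analysis at the smaller active sets it allows.

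It remains open whether the invariant measure of $\mathcal P_\delta$ attains our lower bounds or requires a still smaller threshold.

## Appendix A Preliminaries

Write $\Pi$ for the prior. Given $\tau$, the $\theta_j$ are a priori independent with the half-Cauchy law $Q_\tau$ of scale $\tau$. Its density is $\tau/(\tau^2+\theta^2)$ times a constant in $[1/2,1]$. The likelihood of the scales is proportional to

$$
L_\sigma(\theta)=\sigma^{-N}|M|^{-1/2}\exp\{-z'M^{-1}z/(2\sigma^2)\}.
$$

Let $M_{-j}=M-\theta_j^2w_jw_j'$, $a_j=w_j'M_{-j}^{-1}w_j$ and $q_j=w_j'M_{-j}^{-1}z/\sigma$. The Sherman–Morrison formula gives $b_j=q_j/(1+\theta_j^2a_j)$. It also shows that, as a function of $\theta_j$,

$$
L_\sigma(\theta)\propto(1+\theta_j^2a_j)^{-1/2}\exp\Big\{\frac{\theta_j^2q_j^2}{2(1+\theta_j^2a_j)}\Big\}. \tag{5}
$$

When $\|w_j\|^2\le2N$ for all $j$, we have $a_j\le2N$. With $f(y)=2Ny^2/(1+2Ny^2)$, it follows that

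$$
\mathrm{df}=\sum_j\frac{\theta_j^2a_j}{1+\theta_j^2a_j}\le\sum_jf(\theta_j),\qquad \int f\,dQ_\tau=\frac{\tau\sqrt{2N}}{1+\tau\sqrt{2N}}. \tag{6}
$$

The last identity is the effective model size calculation of [13].

Given $\tau$ and $\sigma$, the $\beta_j$ are a priori independent, with an even density that decreases in $|y|$. With $\phi=\sigma\tau$, this density is at least $c\phi/y^2$ for $|y|\ge\phi$, and

$$
c\min(1,\phi/y)\le\Pi(|\beta_j|\ge y\mid\tau,\sigma)\le\phi/y\qquad(y>0). \tag{7}
$$

These facts follow by writing $\beta_j/\phi$ as a half-Cauchy variable times a standard normal.

## Appendix B Proof of Theorem 3.3

### B.1 A lower bound on the global scale

For normal means, the posterior of $\tau$ is studied in [16]. The following bound holds for every response and uses only the column norms.

**Lemma B.1.** *If $\|w_j\|^2\le2N$ for all $j$ and $0<s\le p$, then $\pi(\mathrm{df}\ge s,\ \Lambda\le s/85)\le e^{-s/3}$.*

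*Proof.* Put $\ell=\sqrt{2N}$ and $\mu_\tau(dy)=(1+\ell^2y^2)^{-1/2}Q_\tau(dy)$. If $\Lambda\le s/85$, then $\ell\tau\le1/16$. We claim that for all $y\ge0$,

$$
\int_y^\infty2^f\,d\mu_\tau\le(1+20\ell\tau)\,\mu_{4\tau}([y,\infty)). \tag{8}
$$

For $y\ge4\tau$ this holds because $d\mu_{4\tau}/d\mu_\tau\ge2$ on $[4\tau,\infty)$.

For $y<4\tau$, use $2^f\le1+f$ and $(1-f)\,dQ_{4\tau}\le d\mu_{4\tau}$. By (6),

$$
\int_y^\infty2^f\,d\mu_\tau\le Q_{4\tau}([y,\infty))+\ell\tau\le\mu_{4\tau}([y,\infty))+5\ell\tau .
$$

Also $\mu_{4\tau}([y,\infty))\ge1/2-4\ell\tau\ge1/4$. This proves (8).

Inequality (8) extends from indicators of half-lines to all nonnegative nondecreasing functions. By (5), $L_\sigma(\theta)\prod_j(1+\ell^2\theta_j^2)^{1/2}$ is nondecreasing in each coordinate. Using (6) and applying (8) one coordinate at a time gives

$$
\int2^{\mathrm{df}}L_\sigma\,dQ_\tau^{\otimes p}\le e^{20p\ell\tau}\int L_\sigma\,dQ_{4\tau}^{\otimes p}\le e^{s/3}\int L_\sigma\,dQ_{4\tau}^{\otimes p}.
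$$

On $\{\Lambda\le s/85\}$, the prior density of the global scale at $\tau$ is at most four times its value at $4\tau$. Integrate over $\sigma$ and these $\tau$, and substitute $\tau'=4\tau$. This gives $\mathbf E_\pi[2^{\mathrm{df}};\Lambda\le s/85]\le e^{s/3}$. Markov's inequality finishes the proof, since $\log2>2/3$. ∎

### B.2 The size of the residual

**Lemma B.2.** $\pi(\mathcal F_s,\ \|r\|^2\notin[N/4,4N])\le Ce^{-cN}$.

*Proof.* Let $d_i$ be the eigenvalues of $W\Gamma W'$, and let $z_i$ be the coordinates of $z$ in a corresponding orthonormal eigenbasis. Then

$$
\log\frac{L_\sigma(\sqrt2\theta)}{L_\sigma(\theta)}=\sum_i\Big\{\frac{z_i^2d_i}{2\sigma^2(1+d_i)(1+2d_i)}-\frac12\log\frac{1+2d_i}{1+d_i}\Big\}\ge\frac{\|x\|^2}4-\frac{\mathrm{df}}2 .
$$

Substituting $\tau'=\sqrt2\tau$ with $\lambda$ fixed shows that this likelihood ratio has posterior mean at most $\sqrt2$. Hence

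$$
\pi(\|x\|^2>N/4,\ \mathrm{df}\le N/20)\le\sqrt2\,e^{-N/16+N/40}.
$$

Also $Y/\sigma^2\sim\chi^2_{N+\omega}$ lies in $[3N/4,4N]$ except with probability $Ce^{-cN}$. The lemma follows from the identity $Y/\sigma^2=\omega/\sigma^2+\|r\|^2+\|x\|^2$. ∎

### B.3 Counting coordinates of intermediate size

The next proof is a double count, in the style of the switching method from combinatorics [11].

**Lemma B.3.** *Suppose Assumption 3.2 holds and $s/p\le u\le1$. Put*

$$
\theta_0=u/\sqrt N,\qquad I=[\theta_0,2\theta_0],\qquad G=\{j:|b_j|\ge\kappa\sqrt N/8\},\qquad c_1=\kappa/10^4 .
$$

*Outside an event of posterior probability at most $Ce^{-cs}+Ce^{-c/u^2}$, the event $\mathcal F_s$ implies*

$$
\#\{j\in G:\theta_j>2\theta_0\}>\kappa p/4\qquad\text{or}\qquad\#\{j\in G:\theta_j\in I\}>c_1s/u. \tag{9}
$$

*Proof.* Condition on $\sigma$ and on a value of $\tau$ with $\Lambda\ge s/85$. Let $\mathcal B$ be the event that (9) fails and $\|r\|^2\in[N/4,4N]$. By Lemmas B.1 and B.2, it suffices to bound the conditional probability of $\mathcal B$. Set

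$$
n=c_1s/u,\qquad m=\big\lfloor\min\{n,\ \kappa^2/(128u^2)\}\big\rfloor .
$$

Call $j$ *eligible* if $\theta_j<\theta_0$ and $\kappa\sqrt N/2\le|b_j|\le2\sqrt N/\kappa$. Since $n\le\kappa p/4$, Assumption 3.2 gives at least $\kappa p/2$ eligible indices on $\mathcal B$.

Take $\theta\in\mathcal B$ and a set $T$ of $m$ eligible indices. Obtain $\tilde\theta$ by moving the coordinates in $T$ to arbitrary points of $I$. The matrix $\tilde M-M$ is positive semidefinite with trace at most $8mu^2$. Therefore

$$
L_\sigma(\tilde\theta)\ge e^{-4mu^2}L_\sigma(\theta)\ge L_\sigma(\theta)/2 .
$$

Moreover $\tilde r-r=-\tilde M^{-1}\sum_{j\in T}(\tilde\theta_j^2-\theta_j^2)b_jw_j$, so

$$
\|\tilde b-b\|_\infty\le16mu^2\sqrt N/\kappa\le\kappa\sqrt N/8 .
$$

Consider the set $K(\tilde\theta)=\{j:\tilde\theta_j\in I,\ |\tilde b_j|\ge\kappa\sqrt N/4\}$. It contains $T$. Each of its other elements was in $G$ and had $\theta_j\in I$ before the move. So it has at most $n+m$ elements.

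Let $\mathcal B_T$ be the part of $\mathcal B$ on which all of $T$ is eligible. Let $\rho=Q_\tau(I)/Q_\tau([0,\theta_0))$. Integrating first over the coordinates in $T$ gives

$$
\pi(\mathcal B_T\mid\tau,\sigma)\le2\rho^{-m}\,\pi(T\subset K,\ |K|\le n+m\mid\tau,\sigma).
$$

Summing over all $T$ of size $m$ gives

$$
\pi(\mathcal B\mid\tau,\sigma)\le2\rho^{-m}\binom{\lfloor n\rfloor+m}{m}\Big/\binom{\lceil\kappa p/2\rceil}{m}\le2\Big(\frac{4n}{\kappa p\rho}\Big)^m .
$$

The half-Cauchy density gives $\rho\ge\min(1,\tau/\theta_0)/10\ge s/(850pu)$. The last display is therefore at most $2e^{-m}\le Ce^{-cs}+Ce^{-c/u^2}$. ∎

### B.4 Completing the proof

Every index counted in (9) has $|x_j|=\theta_j|b_j|\ge\kappa u/8$.

For (i), take $u=c_1s/(2k)$, which lies in $[s/p,1]$ when $s\le k\le c_1p/2$. Either alternative in (9) supplies more than $2k$ indices. If $|A|\le k$, at least $k$ of them lie outside $A$. Hence $\|x_{A^c}\|\ge cs/\sqrt k$.

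For (ii), suppose $|A_\delta|\le\kappa p/8$. The first alternative supplies at least $\kappa p/8\ge c_1s/u$ indices outside $A_\delta$. The second also supplies $c_1s/u$ such indices, because $4\theta_0^2\le\delta$. Hence $\|x_{A_\delta^c}\|\ge c\sqrt{su}$.

Lemma 3.1 gives both claims. ∎

## Appendix C Proof of Proposition 3.5

**The design.** We use standard Gaussian matrix and uniform deviation bounds [17]. For unit vectors $y$, the sets $\{w:1/2\le|w'y|\le2\}$ have Gaussian measure above $0.57$. They form a class of VC dimension $O(N)$. So for large $C_0$, with probability tending to one, each of them contains at least half of the columns.

With probability tending to one we also have $\|w_j\|^2\le2N$ for all $j$ and $\|W\|^2\le9p$. Likewise, the columns in the support of $\beta^*$ have least singular value at least $\sqrt N/2$.

**A change of measure.** We use the usual lower bound on the marginal likelihood, as in [6]. Put $\Delta=\beta-\beta^*$, and regard $v=z-W\beta^*$ as a function of the data. The event

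$$
\mathcal G=\Big\{\,0.9N\le\|v\|^2\le1.1N,\ \ \|W'v\|_\infty\le2\|v\|\sqrt{\log p},\ \ \max_j\|w_j\|^2\le2N\Big\}
$$

has probability tending to one.

Consider the parameters with $\tau\in[p^{-5},2p^{-5}]$, $\sigma\in[1,1+1/N]$ and $\|\Delta\|_\infty\le p^{-3}$. By Appendix A they have prior mass at least $p^{-Cs}$. On $\mathcal G$, their likelihood is at least a constant times the true likelihood. So on $\mathcal G$ the marginal density of $z$ is at least $p^{-C_1s}$ times its true density, where $C_1$ does not depend on $B$.

Extend $\Pi$ to the joint law in which $W$ is Gaussian, the parameters are drawn independently from the prior, and $z$ is drawn from the model. Write $\mathbf E_*$ for expectation under Assumption 3.4. For every event $E$,

$$
\mathbf E_*[1_{\mathcal G}\,\pi(E)]\le p^{C_1s}\,\Pi(E\cap\mathcal G). \tag{10}
$$

We may therefore discard any event with $\Pi(E\cap\mathcal G)\le p^{-(C_1+1)s}$.

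**Large errors.** Fix the parameters and put $\tilde\sigma^2=\sigma^2+\|\Delta\|^2$. Under $\Pi$ we have $v\sim\mathrm N(0,\tilde\sigma^2I_N)$, and

$$
\frac{W'v}{\|v\|}\ \Big|\ v\ \sim\ \mathrm N\Big(\frac{\|v\|}{\tilde\sigma^2}\Delta,\ \ I_p-\frac{\Delta\Delta'}{\tilde\sigma^2}\Big).
$$

If $\tilde\sigma^2\notin[1/2,2]$, then $\mathcal G$ has conditional probability at most $e^{-cN}$, and we discard this case. Otherwise $\|v\|/\tilde\sigma^2\ge\sqrt N/3$ on $\mathcal G$.

A Gaussian vector with covariance at most $I_p$ falls in a convex set at distance $d$ from its mean with probability at most $e^{-d^2/2}$. Apply this to the cube of radius $2\sqrt{\log p}$, and put $a_0=12\sqrt{\log p/N}$. The conditional probability of $\mathcal G$ is then at most $\exp(-\frac N{72}\sum_{|\Delta_j|\ge a_0}\Delta_j^2)$. So, with $C_2=72(C_1+1)$, we may assume

$$
\sum_{|\Delta_j|\ge a_0}\Delta_j^2\le C_2s\log p/N. \tag{11}
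$$

**The global scale and the total error.** By (11), at most $C_2s$ coordinates with $\beta_j^*=0$ have $|\beta_j|\ge a_0$. By (7) and the binomial lower tail, this lets us discard the event $p\sigma\tau/a_0>Cs\log p$.

For the remaining $(\tau,\sigma)$, consider $\sum_{\beta_j^*=0}\min(1,\beta_j^2/a_0^2)$. Under the prior it is a sum of independent $[0,1]$ variables, with mean at most $2p\sigma\tau/a_0$ by (7). By Chernoff's bound we may assume that it is at most $Cs\log p$. Together with (11), this gives

$$
\|\Delta\|^2\le Cs\log^2p/N=o(1).
$$

Hence $\sigma\in[1/2,2]$ and $\Lambda\le\bar s$. Since $W$ is independent of $\Delta$ under $\Pi$, we may also assume $\|W\Delta\|^2\le2N\|\Delta\|^2$.

Given $\Lambda\le\bar s$, the prior means of $\sum_jf(\theta_j)$ and $|A_\delta|$ are at most $\sqrt2\bar s$ and $\bar s/\sqrt{N\delta}$. Chernoff's bound and (10) then give $\mathrm{df}\le C\bar s\le N/20$ and the stated bound on $|A_\delta|$.

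**The lower bound on df.** For large $B$, (11) shows that at least $3s/4$ of the signals have $|\beta_j|\ge|\beta_j^*|/2$. If such a signal has $\theta_j<N^{-1/2}$, then $|\beta_j|/(\sigma\theta_j)\ge B\sqrt{\log p}/4$. The prior probability that this last inequality holds for $s/4$ or more signals is at most $2^s(2p^{-B^2/32})^{s/4}$, so we may discard that event.

Thus at least $s/2$ signals have $\theta_j\ge N^{-1/2}$. The singular value bound then gives $M$ at least $s/2$ eigenvalues that are at least $5/4$. Hence $\mathrm{df}\ge s/10$. Lemma B.1 gives $\Lambda\ge cs$. ∎

## Appendix D Proof of Theorem 3.6

We test whether the signs of certain small coefficients follow the correlations of their columns with the noise. Set

$$
U=\min(\sqrt{N\delta},\ \log^{-2}p),\qquad u=\{U\max(1/s,\bar s/p)\}^{1/2}.
$$

Then $su\to\infty$, $pu/\bar s\to\infty$ and $u/U\to0$. Put $X=W/\sqrt N$, $\alpha=\sqrt N\beta/\sigma$ and $y=X'v$. Define

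$$
G=\{j:20\le y_j\le40\},\qquad H=\{j\in G:u\le|\alpha_j|\le2u\},
$$

$$
n=|H|,\qquad n'=\#\{j:U/2\le|\alpha_j|\le U\},\qquad D=\sum_{j\in H}\operatorname{sign}\alpha_j .
$$

With probability tending to one, $|G|\ge cp$, all $\|X_j\|^2\le2$, and

$$
\|X_T\|^2\le C(1+|T|\log p/N)\quad\text{for all sets }T. \tag{12}
$$

The last statement follows from the Gaussian operator norm bound and a union bound. We work with such data. Let

$$
\mathcal E=\{\tfrac12\le\sigma\le2,\quad\|W\Delta\|^2\le Cs\log^2p,\quad cs/u\le n\le2\bar s/u,\quad n'\le n\}.
$$

For given data, $\mathcal E\cap\{D>5un\}$ depends only on $(\beta,\sigma)$. We show that its probability tends to one under $\pi$ and to zero under $\nu_0\mathcal P_\delta$.

### D.1 The posterior probability of $\mathcal E$

By Proposition 3.5 we need only control the counts, and we may assume $cs\le\Lambda\le\bar s$. For $t\in\{u,U/2\}$, (7) and Chernoff's bound show that $\#\{j:|\alpha_j|\ge t\}>2\Lambda/t$ has prior probability at most $e^{-cs\log^2p}$. By (10) we may assume that $n\le2\Lambda/u$, that $n'\le4\Lambda/U$, and that $F=\{j\in G:|\alpha_j|\le2u\}$ has at least $cp$ elements.

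Given $(\tau,\sigma,\beta_{-j})$, the posterior density of $|\alpha_j|$ at $t$ is proportional to its prior density times $e^{-\|X_j\|^2t^2/2}\cosh(mt)$, for some $m$. The function $\cosh(mt)$ is nondecreasing in $t\ge0$, and $u\ge\Lambda/p$. So, given also $j\in F$, the probability that $j\in H$ is at least

$$
e^{-4u^2}\,\Pi(u\le|\alpha_j|\le2u\mid\tau)\ge c\Lambda/(pu).
$$

Given $(\tau,\sigma,F)$, the count $n$ therefore dominates a binomial variable with mean at least $c\Lambda/u\to\infty$. Since $u/U\to0$, we get $\pi(\mathcal E)\to1$ in probability.

### D.2 The conditional law of the signs

Fix $T\subset H$. Condition on $\sigma$, on all magnitudes $|\alpha_j|$, and on the signs outside $T$. Whether or not we also condition on the other scales, the posterior law of the signs $\varsigma$ on $T$ is proportional to

$$
e^{h'\varsigma-V(\varsigma)},\qquad V=\tfrac12\|X_T\alpha_T\|^2,\qquad h_j=|\alpha_j|\,X_j'(z-W_{T^c}\beta_{T^c})/\sigma. \tag{13}
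$$

Write $h_j=|\alpha_j|y_j/\sigma+\tilde h_j$. On $\mathcal E$ the first term lies in $[10u,160u]$. Since $(z-W_{T^c}\beta_{T^c})/\sigma=(v-W\Delta)/\sigma+X_T\alpha_T$,

$$
\frac{\|\tilde h\|}{u\sqrt n}\le\frac{4\|X_H\|\,\|W\Delta\|}{\sqrt n}+4u\|X_H\|^2 .
$$

By (12), the square of the first term on the right is at most $C(u\log^2p+s\log^3p/N)$. The second term is at most $C(u+\bar s\log p/N)$. Both tend to zero. So on $\mathcal E$, for large $N$,

$$
\|h\|\le161u\sqrt n,\qquad u\|X_H\|^2=o(1),\qquad\text{and}\quad\sum_{j\in H}\tanh h_j\ge9un\ \text{ if }T=H. \tag{14}
$$

The quantities in (14), and $n$ itself, do not depend on $\varsigma$. To bound the probability of an event intersected with $\mathcal E$, it is therefore enough to bound its probability under (13) whenever (14) and $n\ge cs/u$ hold.

### D.3 The test under the posterior

Take $T=H$. Let $\mathsf P_h$ be the product law on signs with means $\tanh h_j$. By (14),

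$$
\mathbf E_{\mathsf P_h}V\le4u^2n+2u^2\|X_H\|^2\|h\|^2\le5u^2n .
$$

Since $V\ge0$, Jensen's inequality shows that the law (13) is at most $e^{5u^2n}\mathsf P_h$. Hoeffding's inequality gives $\mathsf P_h(D\le5un)\le e^{-8u^2n}$. Hence $\pi(\mathcal E,\ D\le5un)\le e^{-csu}\to0$.

### D.4 The test under the approximate chain

Condition on $S$ and the new scales. Split $D=D_S+D_{S^c}$ according to membership of $S$, and let $n_S=|H\cap S|$.

*Inactive coordinates.* By Lemma 2.1, the signs on $S^c$ are independent and uniform given the magnitudes on $S^c$. Hoeffding's inequality bounds the probability of $\mathcal E\cap\{D_{S^c}>2un\}$ by $e^{-csu}$.

*The number of active coordinates in $H$.* For $j\in S$, Lemma 2.1 shows that $\alpha_j$ given $\alpha_{-j}$ is normal with precision

$$
\|X_j\|^2+1/(N\theta_j^2)\le3/U^2 .
$$

The density of $|\alpha_j|$ is a centered Gaussian factor times a hyperbolic cosine. Its value anywhere on $[U/2,U]$ is therefore at least $e^{-3/2}$ times its value anywhere on $[u,2u]$. Let $n'_{-j}$ be the count $n'$ with index $j$ omitted. Then

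$$
\mathbf E\frac{n_S}{1+n'}\le\frac{Cu}U\sum_{j\in S}\mathbf E\frac{1\{U/2\le|\alpha_j|\le U\}}{1+n'_{-j}}\le\frac{Cu}U .
$$

Since $n'\le n$ on $\mathcal E$, the event $\mathcal E\cap\{n_S>10^{-5}n\}$ has probability at most $Cu/U$.

*Their signs.* By Lemma 2.1, the signs on $T=H\cap S$ have the conditional law (13). Write a probability under (13) as a ratio of expectations over uniform signs. Bound the numerator by the Cauchy–Schwarz and Hoeffding inequalities, and the denominator by Jensen's inequality. For $n_S\ge1$, the conditional probability that $D_S>3un$ is then at most

$$
\exp\Big\{-\frac{9u^2n^2}{4n_S}+\|h\|^2+4u^2n\Big\}.
$$

By (14), this is at most $e^{-u^2n}$ when $n_S\le10^{-5}n$.

Combining the three bounds gives

$$
\nu_0\mathcal P_\delta(\mathcal E,\ D>5un)\le2e^{-csu}+Cu/U\to0,
$$

uniformly in $\nu_0$. ∎

## Appendix E Proofs of Theorems 3.7 and 3.8

### E.1 Scales below the threshold

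**Lemma E.1.** *Suppose $\|w_j\|^2\le2N$ for all $j$ and $N\delta\le1/(12\log p)$. On $\mathcal T$, the posterior law of $\theta_j$ given $(\tau,\sigma,\theta_{-j})$ is at most $CQ_\tau$ on $[0,\sqrt\delta]$. Moreover,*

$$
\mathbf E_\pi\Big[1_{\mathcal T}\sum_{\theta_j^2\le\delta}\big(\theta_j^2\|w_j\|^2+x_j^2\big)\Big]\le C\bar s\sqrt{N\delta}\,\log p. \tag{15}
$$

*Proof.* On $\mathcal T$ we have $p^{-2}\le\tau\sqrt N\le1$. Integrate the right side of (5) against $Q_\tau$. The interval $[0,N^{-1/2}]$ contributes at least $c$. The interval $[N^{-1/2},2N^{-1/2}]$ contributes at least $cp^{-2}e^{q_j^2/(6N)}$. So on $[0,\sqrt\delta]$, the conditional density with respect to $Q_\tau$ is at most

$$
Ce^{\delta q_j^2/2}\min\{1,\ p^2e^{-q_j^2/(6N)}\}.
$$

This is at most $C$ if $q_j^2\le24N\log p$, and at most $Ce^{-q_j^2/(24N)}$ otherwise. In both cases its product with $2N+q_j^2$ is at most $CN\log p$. Now use $x_j^2\le\theta_j^2q_j^2$ and $\int_0^{\sqrt\delta}y^2\,Q_\tau(dy)\le\tau\sqrt\delta$, and sum over $j$. ∎

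### E.2 Proof of Theorem 3.7

By the triangle inequality it suffices to treat $n=1$. We couple the exact and approximate iterations from a common state with law $\pi$. They share step 1, the proposal, and the uniform variable used for acceptance.

Condition on $|Z|$. The exact Metropolis step with increment $\pm|Z|$ still preserves the posterior of $(\lambda,\tau)$. Put $\delta'=\delta e^{|Z|}$ and $J=S^c$. Every $j\in J$ has $\theta_j^2\le\delta'$ at both the current and the proposed scales. Define

$$
t(\theta)=\sum_{\theta_j^2\le\delta'}\theta_j^2\Big\{\|w_j\|^2+\frac{N+\omega}Y(w_j'M^{-1}z)^2\Big\},\qquad\bar t=\min(1,t).
$$

Since $\mathbf E_\pi[\sigma^{-2}\mid\theta,\tau]=(N+\omega)/Y$, (15) gives

$$
\mathbf E_\pi\bar t^{1/2}\le C(\bar s\log p)^{1/2}(N\delta')^{1/4}+\pi(\mathcal T^c). \tag{16}
$$

This bound is trivial when $N\delta'>1/(12\log p)$, so it holds for every $\delta'$.

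Let $R=M-M_S$, so that $\operatorname{tr}R\le t$. We have

$$
0\le\log|M|-\log|M_S|\le\operatorname{tr}R,\qquad M_S^{-1}-M^{-1}=M^{-1}(R+RM_S^{-1}R)M^{-1}.
$$

Thus $\log(\bar L_S/\bar L)\le\operatorname{tr}R/2$ always. If $t\le1/2$, then also

$$
0\le Y_S/Y-1\le2t/(N+\omega),\qquad\log(\bar L_S/\bar L)\ge-t. \tag{17}
$$

*The global scale.* Let $\mathsf a$ and $\mathsf a_\delta$ be the exact and approximate acceptance probabilities, and let $\theta_*=\tau_*\lambda$. Note that $\operatorname{tr}R(\theta_*)\le e^{|Z|}\operatorname{tr}R(\theta)$. The bounds on $\log(\bar L_S/\bar L)$ give

$$
\mathsf a_\delta-\mathsf a\le Ce^{|Z|}\bar t(\theta),\qquad \mathsf a-\mathsf a_\delta\le C\mathsf a\{\bar t(\theta)+\bar t(\theta_*)\}.
$$

Invariance of the exact step implies $\mathbf E[\mathsf a\,\bar t(\theta_*)]\le\mathbf E_\pi\bar t$. So the two decisions differ with probability at most $Ce^{|Z|}\mathbf E_\pi\bar t$.

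*The variance and the coefficients.* Suppose the decisions agree and the resulting $\theta$ has $t\le1/2$. By (17) and Pinsker's inequality, the two inverse gamma laws in step 3 are within $Ct$ in total variation.

Given a common $\sigma$, Lemma 2.1 reduces the comparison in step 4 to the laws of $\beta_J$. After standardization these are $\mathrm N(0,I)$ and $\mathrm N(x_J,I-K)$, where $K\succeq0$ and $\operatorname{tr}K\le t$ by (3). Their distance is at most $C(\|x_J\|+t)$. Its average over the exact draw of $\sigma$ is at most $Ct^{1/2}$.

The exact chain's new $\theta$ has its posterior law. The coupling therefore fails with probability at most $Ce^{|Z|}\mathbf E_\pi\bar t^{1/2}$. Apply (16) and average over $Z$, using $\mathbf Ee^{5|Z|/4}<\infty$. ∎

### E.3 Proof of Theorem 3.8

Let $J=A_\delta^c$ and $R=W_J\Gamma_JW_J'$. Condition on $(\tau,\sigma)$ in $\mathcal T$. By Lemma E.1 and sequential coupling, the variables $\theta_j^21\{\theta_j^2\le\delta\}$ are dominated by independent variables in $[0,\delta]$ with means at most $C\tau\sqrt\delta$.

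We use the matrix Chernoff inequality [15] in the following form. Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $L$, whose mean has norm at most $\mu$. For $y\ge e^2\mu$, the norm of the sum exceeds $y$ with probability at most $Ne^{-y/L}$. Here $L=2N\delta$ and $\mu=C\bar s\sqrt{N\delta}/N$. Hence $\|R\|\le\varrho$ except with conditional probability $1/p$.

Fix scales with $\|R\|\le\varrho\le1$. Let $\beta$ be the exact draw (1), made with the same Gaussian variables as $\beta^{(i)}$. From (2), $\zeta-My_i=(-RM_S^{-1})^i\zeta$, and so

$$
\beta-\beta^{(i)}=\sigma\Gamma W'M^{-1}(-RM_S^{-1})^i\zeta .
$$

Put $\Omega=W'W+\Gamma^{-1}$. Then $\|\Omega^{1/2}\Gamma W'M^{-1}\|^2=\|I_N-M^{-1}\|\le1$. Also $\zeta\sim\mathrm N(Mr,M)$ and $\|R^{1/2}r\|=\|x_J\|$, and

$$
R^{1/2}M_S^{-1}Mr=(I_N+R^{1/2}M_S^{-1}R^{1/2})R^{1/2}r,\qquad M_S^{-1}MM_S^{-1}\preceq2I_N .
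$$

It follows that

$$
\mathbf E\big\|\Omega^{1/2}(\beta-\beta^{(i)})/\sigma\big\|^2\le\varrho^{2i-1}\,\mathbf E\|R^{1/2}M_S^{-1}\zeta\|^2\le4\varrho^{2i-1}\big(\|x_J\|^2+\operatorname{tr}R\big). \tag{18}
$$

Center both draws at the exact conditional mean and multiply by $\Omega^{1/2}/\sigma$. Their laws become $\mathrm N(0,I_p)$ and $\mathrm N(m,\Sigma)$ for some $m,\Sigma$. The squared Wasserstein distance between these laws is $d^2=\|m\|^2+\|\Sigma^{1/2}-I_p\|_F^2$, and (18) bounds it.

If $d\le1/2$, the Gaussian relative entropy formula and Pinsker's inequality bound the total variation distance by $Cd$. The same bound is trivial for $d>1/2$. Averaging over the scales and applying (15) completes the proof. ∎
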